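# WHEN DOES A STIEFEL ACTOR FIND THE OPTIMAL CONTROLLER? SHARP THRESHOLDS AT 1 AND √2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep linear policy with orthogonal layers, trained on high-dimensional observations of a linear-quadratic regulator, follows a closed low-dimensional flow. We ask where this flow ends. Such a policy represents exactly the feedback gains of operator norm at most one, and the usual convergence theory does not cover this constraint. For an exact critic, we answer in terms of the $H_\infty$ gain $\gamma$ of the plant. If the optimal controller is representable and $\gamma\le1$, the actor reaches the optimal return from almost every initialization. With one control input, high-dimensional observations raise this threshold to $\sqrt2$, with probability tending to one, and the $O(1/\tau)$ convergence rate depends only on $\gamma$ and the depth. With one input and $\gamma<1$, representability can be dropped: the actor comes within a factor $\big((1+\gamma^2)/(1-\gamma^2)\big)^2$ of the smallest excess cost in its class. All three constants are sharp. With two inputs, no finite factor exists.

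## 1 INTRODUCTION

In reinforcement learning from pixels, an agent observes many more variables than its environment has. Anonymous (2026) models this by a linear-quadratic regulator (LQR) whose state is embedded in a large observation space, together with deep linear networks whose layers lie on the Stiefel manifold. That work shows that learning from observations ("upstairs") reduces to a differential equation for a few small matrices ("downstairs"). Ablin (2020) had earlier shown that depth only rescales time in orthogonal linear networks. Neither result says whether the agent learns a good controller.

Without constraints, policy gradient solves LQR (Fazel et al., 2018), and convergence has also been studied for overparameterized linear policies (de Oliveira et al., 2024). Orthogonal layers, however, confine the gain to a ball, and the path to the optimum can run into its boundary. Guarantees for restricted policy classes use closure under policy improvement and a distribution mismatch coefficient (Bhandari & Russo, 2024), but the ball need not be closed under improvement. Global results exist for quadratically invariant constraints (Furieri et al., 2020) and closed-loop $H_\infty$ constraints (Pai et al., 2026). For general linear constraints the guarantees are local (Talebi & Mesbahi, 2024). For gain schedules they require a bound on a mismatch ratio that depends on the minimizer (Shakeri et al., 2026).

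The closest idea comes from controller tuning. For single-input model-reference control with a representable ideal controller, Bazanella et al. (2008) show that the negative gradient points toward that controller wherever a ratio of sensitivity functions is strictly positive real. Hardt et al. (2018) use a similar condition in system identification. Our single-input arguments start from this mechanism.

We determine when the Stiefel actor succeeds. The main tool is a matrix-valued descent direction that respects the ball for any number of inputs and any cost matrices. For one input, we also show that the flow itself avoids traps that are present in the landscape, and we find the exact worst-case quality of a local optimum when the ideal controller is not representable. To our knowledge, these are the first global guarantees with sharp constants for policy gradient on norm-bounded LQR gains. None involves a mismatch coefficient or requires the noise to excite every state.

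## 2 GRADIENT FLOW WITH ORTHOGONAL LAYERS

We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. States, actions and observations have dimensions $d_s$, $d_a$ and $d\ge d_s+d_a$.

We use the actor of Anonymous (2026). The observation map $M\in\mathbb R^{d\times d_s}$ has orthonormal columns, and the fixed output layer $W_L\in\mathbb R^{d_a\times d}$ has orthonormal rows. The trainable layers $W_1,\dots,W_{L-1}$ are orthogonal $d\times d$ matrices, with $L\ge2$. The policy acts on the state through the gain
$$K:=W_LW_{L-1}\cdots W_1M\ \in\ \mathbb B:=\{K\in\mathbb R^{d_a\times d_s}:\|K\|\le1\}.$$

Let $E$ be a cost that is real analytic near $\mathbb B$. As the learning rate vanishes, the Cayley update becomes the following flow in parameter time $\tau$:
$$\dot W_l=-(D_l-W_lD_l^\top W_l),\qquad D_l:=\partial_{W_l}E(K).\tag{1}$$
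*Random initialization* means that the trainable layers are independent and Haar distributed.

**Lemma 1.** *Write $D=\nabla E(K)$.*

1. *Every $K\in\mathbb B$ is representable. Under random initialization, $\|K_0\|<1$ almost surely, every nonempty relatively open subset of $\mathbb B$ has positive probability, and $\mathbb E|K_0|^2=d_sd_a/d$.*
2. *The cost $E(K_\tau)$ is nonincreasing, and*
$$\dot K=-(L-1)(D-KD^\top K).\tag{2}$$
*The gain converges. At its limit, $\Lambda:=K^\top D$ is symmetric and $D=K\Lambda$.*
3. *We have $I-K_\tau^\top K_\tau=Y_\tau(I-K_0^\top K_0)Y_\tau^\top$, where $\dot Y=(L-1)K^\top DY$ and $Y_0=I$. In particular, the open ball is invariant.*

The proof is in Section A.1. Equation 2 is the downstairs actor equation of Anonymous (2026) with an exact critic. Under random initialization with large $d$, the gain starts near the center of $\mathbb B$, far from the downstairs Stiefel manifold.

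## 3 LQR OVER THE UNIT BALL OF GAINS

Under the gain $K$, the latent state follows
$$\mathrm ds_t=(G+HK)s_t\,\mathrm dt+N^{1/2}\mathrm dw_t,\qquad s_0\text{ fixed}.$$
The covariance $N\succeq0$ collects transition, exploration and observation noise. It does not depend on the trainable layers, because they are orthogonal. For $Q\succeq0$, $R\succ0$ and discount rate $\beta>0$, the return is
$$J(K):=-\mathbb E\int_0^\infty e^{-\beta t}s_t^\top(Q+K^\top RK)s_t\,\mathrm dt.$$
Put $A:=G-\frac\beta2I$ and $\Xi:=s_0s_0^\top+N/\beta$. Throughout, we keep the stability assumption of Anonymous (2026), which by Lemma 1 reads as follows.

**Assumption 1** (Discounted stability). *The matrix $A+HK$ is Hurwitz for every $K\in\mathbb B$.*

In particular, $A$ is Hurwitz. The unconstrained optimal gain $K_\star$ is given by the stabilizing solution $P$ of the Riccati equation
$$A^\top P+PA+Q=K_\star^\top RK_\star,\qquad RK_\star=-H^\top P.\tag{3}$$
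From now on, $E$ is the *excess cost*, and $E_{\mathbb B}$ is its smallest representable value:
$$E(K):=J(K_\star)-J(K),\qquad E_{\mathbb B}:=\min_{\mathbb B}E.$$
A gain $K\in\mathbb B$ is *stationary on $\mathbb B$* if $\langle\nabla E(K),K'-K\rangle\ge0$ for all $K'\in\mathbb B$. Every local minimum on $\mathbb B$ is stationary.

**Plant gain.** Our results are stated in terms of
$$T(\omega):=(i\omega I-A)^{-1}H,\qquad\gamma:=\sup_{\omega\in\mathbb R}\|T(\omega)\|.$$
This number does not depend on the costs, the noise or the network. The condition $\gamma<1$ is the uniform version of Assumption 1: it holds exactly when one quadratic Lyapunov function certifies stability for all $K\in\mathbb B$ (Khargonekar et al., 1990).

## 4 THEORETICAL RESULTS: TWO THRESHOLDS AND AN APPROXIMATION RATIO

Our first result holds for any number of inputs.

**Theorem 1** (Global convergence). *Suppose $\gamma\le1$ and $K_\star\in\mathbb B$.*

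1. *Every gain that is stationary on $\mathbb B$ has $E(K)=0$.*
2. *If $\|K_0\|<1$, then $E(K_\tau)\to0$. In particular, this holds almost surely under random initialization.*
3. *If in addition $\Xi\succ0$ and $\|K_\star\|<1$, then $K_\tau\to K_\star$ exponentially fast.*

The proof is in Section B. Its main step is that the cost decreases along $-V(K)$, where
$$V(K):=(I-KK_\star^\top)\,R\,(K-K_\star).\tag{4}$$
The factor $I-KK_\star^\top$ comes from the classical Möbius transformation of the matrix ball that moves $K_\star$ to the center.

The hypothesis $\|K_0\|<1$ cannot be dropped. For $d_s=d_a=1$, both $K=1$ and $K=-1$ are fixed points of Equation 2, whatever the cost.

**The benefit of high dimension.** Above $\gamma=1$ the ball can contain spurious local minima. With one input, an actor that starts near the center cannot reach them while $\gamma<\sqrt2$.

**Theorem 2** (High-dimensional threshold). *Suppose $d_a=1$, $\gamma<\sqrt2$ and $K_\star\in\mathbb B$. Under random initialization, with probability tending to one as $d\to\infty$,*
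$$E(K_\tau)\le\frac{3}{\min\{1,\,2-\gamma^2\}\,(L-1)\,\tau}\qquad\text{for all }\tau>0.$$

The bound does not involve $Q$, $R$, $N$, $s_0$ or $d_s$.

**Unrepresentable optima.** If $K_\star\notin\mathbb B$, the natural benchmark is $E_{\mathbb B}$. For $\gamma<1$, define
$$\chi(\gamma):=\frac{1+\gamma^2}{1-\gamma^2}.$$

**Theorem 3** (Approximation ratio). *Suppose $d_a=1$ and $\gamma<1$, and let $K_\star$ be arbitrary. Every gain that is stationary on $\mathbb B$ satisfies $E(K)\le\chi(\gamma)^2E_{\mathbb B}$. Moreover, if $|K_0|<1$, then for all $\tau>0$,*
$$E(K_\tau)\le\chi(\gamma)^2E_{\mathbb B}+\frac{\chi(\gamma)}{(L-1)\tau}\sqrt{\frac{1+|K_0|}{1-|K_0|}}.$$

Theorems 2 and 3 are proved in Section C.

## 5 SHARPNESS

None of the constants $1$, $\sqrt2$ and $\chi^2$ can be improved, even for definite costs and nondegenerate noise.

**Theorem 4** (Matching examples). *In each case below there is an LQR problem that satisfies Assumption 1, has $Q,R,N\succ0$ and $\gamma<\bar\gamma$, and has the stated properties. Probabilities refer to random initialization.*

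**(a)** *Let $\bar\gamma>1$ and let $d_a$ be arbitrary. Then $\|K_\star\|<1$, yet $E$ has a local minimum on $\mathbb B$ with $E>0$. For every $d$, $\lim_\tau E(K_\tau)>0$ with positive probability.*

**(b)** *Let $\bar\gamma>\sqrt2$ and let $d_a$ be arbitrary. Then (a) holds, and the probability tends to one as $d\to\infty$.*

**(c)** *Let $0<\bar\gamma<1$, $d_a=1$ and $c<\chi(\bar\gamma)^2$. Then $E$ has a local minimum on $\mathbb B$ with $E>cE_{\mathbb B}$. For every $d$, $\lim_\tau E(K_\tau)>cE_{\mathbb B}$ with positive probability.*

**(d)** *Let $\bar\gamma>0$, $d_a=2$ and $c<\infty$. Then the conclusion of (c) holds.*

The proof is in Section D. The first three examples share one picture. At a fixed frequency, the closed-loop response traces a circular arc as a scalar gain crosses $[-1,1]$. The excess cost is the squared distance from this response to a target on the same circle. If the arc contains the point opposite the target, that point is a barrier that no descent path can cross.

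## 6 DISCUSSION

The upstairs/downstairs reduction does not by itself imply that the agent learns the optimal controller. By Theorem 4(b), the actor can fail with probability tending to one even when every representable policy is stable, the optimum is representable, and the critic is exact. Depth does not help, since it only rescales time. A bound on the plant gain does, and we have found the exact bounds.

Our analysis concerns the gradient flow with an exact critic. It does not cover critic error, sampling noise or manifold Muon updates, although the statements about stationary gains apply to any method that finds one. For $d_a\ge2$, Theorems 1 and 4 place the high-dimensional threshold in $[1,\sqrt2]$. We have not determined its value, nor a plant-independent rate in that case.

## A BACKGROUND ON THE FLOW AND THE COST

### A.1 Proof of Lemma 1

Every $K\in\mathbb B$ is a corner of the orthogonal matrix
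$$\begin{pmatrix}K&(I-KK^\top)^{1/2}\\(I-K^\top K)^{1/2}&-K^\top\end{pmatrix},$$
which has size $d_s+d_a\le d$. So the map from layers to gains is continuous and onto $\mathbb B$, and nonempty open sets have positive probability.

The product of the random layers is Haar distributed, so each entry of $K_0$ has second moment $1/d$. The event $\|K_0\|=1$ requires a uniformly random $d_s$-dimensional subspace to meet a fixed $d_a$-dimensional subspace nontrivially. This has probability zero, which proves part 1.

For part 2, write $K=U_l^\top W_lC_l$ with $U_l^\top=W_L\cdots W_{l+1}$ and $C_l=W_{l-1}\cdots W_1M$. Both $U_l$ and $C_l$ have orthonormal columns, and $D_l=U_lDC_l^\top$. Each layer therefore contributes
$$U_l^\top\dot W_lC_l=-(D-KD^\top K)$$
to $\dot K$, which gives Equation 2.

Up to a constant factor, Equation 1 is the gradient flow of an analytic function on a compact analytic Riemannian manifold. Every trajectory of such a flow converges to a critical point (Łojasiewicz, 1984). There $W_l^\top D_l$ is symmetric, and hence so is $C_l^\top W_l^\top D_lC_l=K^\top D$. Also $D=KD^\top K=K\Lambda$.

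For part 3, put $B=I-K^\top K$. Equation 2 gives $\dot B=(L-1)(K^\top DB+BD^\top K)$, and $Y_\tau B_0Y_\tau^\top$ solves the same linear equation. ∎

### A.2 The Excess Cost in the Frequency Domain

For a stabilizing gain $K$, define
$$x_K(\omega):=(i\omega I-A-HK)^{-1}\Xi^{1/2},\qquad e_K(\omega):=(K-K_\star)x_K(\omega).$$
Unmarked integrals are over $\omega\in\mathbb R$ with measure $\mathrm d\omega/2\pi$.

We have $-J(K)=\operatorname{tr}(P_K\Xi)$, where
$$(A+HK)^\top P_K+P_K(A+HK)+Q+K^\top RK=0.$$
Thus $E$ is analytic near $\mathbb B$. By Equation 3, $P_K-P$ solves the same Lyapunov equation with constant term $(K-K_\star)^\top R(K-K_\star)$. Parseval's identity then gives
$$E(K)=\int\langle e_K,Re_K\rangle.\tag{5}$$
The matrix $I-KT$ has a bounded inverse, because $T(\omega)\to0$ at infinity and
$$\det(I-KT)=\frac{\det(i\omega I-A-HK)}{\det(i\omega I-A)}\ne0.$$

**Lemma 2.** *For $K\in\mathbb B$ and any direction $V$,*
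$$\langle\nabla E(K),V\rangle=2\operatorname{Re}\int\big\langle Re_K,\ (I-K_\star T)(I-KT)^{-1}Vx_K\big\rangle.\tag{6}$$
*If $d_a=1$ and $K_\circ\in\mathbb B$, then*
$$\langle\nabla E(K),K-K_\circ\rangle=2R\operatorname{Re}\int\big\langle e_K,\ m\,(e_K-e_{K_\circ})\big\rangle,\qquad m:=\frac{1-K_\circ T}{1-KT}.\tag{7}$$

*Proof.* For stabilizing $K$ and $K'$, put $u=Kx_K-K'x_{K'}$. Then $x_K-x_{K'}=Tu$, so $u=(K-K')x_K+K'Tu$. Consequently,
$$e_K-e_{K'}=(I-K_\star T)u=(I-K_\star T)(I-K'T)^{-1}(K-K')x_K.$$
Differentiating Equation 5 with this identity gives Equation 6. Comparing Equation 6 with the identity at $K'=K_\circ$ gives Equation 7. ∎

For $K_\circ=K_\star$, Equation 7 is the LQR counterpart of the identity used by Bazanella et al. (2008).

## B PROOF OF THEOREM 1

### B.1 The Descent Direction

**Lemma 3.** *Suppose $\gamma\le1$ and $K,K_\star\in\mathbb B$. The direction $V$ of Equation 4 satisfies*
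$$\langle\nabla E(K),V\rangle\ge(1-\|K_\star\|^2)\,\lambda_{\min}(R)\,E(K).$$
*The left side is strictly positive whenever $E(K)>0$, even if $\|K_\star\|=1$.*

*Proof.* Put $v=Re_K$ and $z=(I-KT)^{-1}Vx_K$. Then $(I-KT)z=(I-KK_\star^\top)v$, which rearranges to
$$z-v=K(Tz-K_\star^\top v).$$
Since $\|K\|\le1$, we have $|z-v|^2\le|Tz-K_\star^\top v|^2$. Expanding both squares gives
$$2\operatorname{Re}\langle v,(I-K_\star T)z\rangle\ \ge\ \big(|v|^2-|K_\star^\top v|^2\big)+\big(|z|^2-|Tz|^2\big).$$
By Equation 6, the left side integrates to $\langle\nabla E,V\rangle$. Both brackets are nonnegative, and $\int|v|^2\ge\lambda_{\min}(R)E$. This proves the inequality.

Now suppose $\langle\nabla E,V\rangle=0$. Then $|z|=|Tz|$ at every frequency. Since $T\to0$, the rational function $z$ vanishes for large $\omega$, and hence everywhere. Thus $v=KK_\star^\top v$, and
$$|(K-K_\star)^\top v|^2\le2|v|^2-2\operatorname{Re}\langle v,KK_\star^\top v\rangle=0.$$
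It follows that $E=\int\langle v,(K-K_\star)x_K\rangle=0$. ∎

### B.2 Stationary Gains

Write $\Delta=K-K_\star$. Let $K$ be stationary on $\mathbb B$, and take a singular value decomposition $-\nabla E(K)=\sum_j\sigma_ju_jw_j^\top$ with all $\sigma_j>0$.

Stationarity says that $K$ maximizes $\langle-\nabla E(K),\cdot\rangle$ over $\mathbb B$. The maximum is $\sum_j\sigma_j$, so $u_j^\top Kw_j=1$ for each $j$. Hence $Kw_j=u_j$ and $K^\top u_j=w_j$, and so
$$u_j^\top Vw_j=(\Delta w_j)^\top R\,\Delta w_j\ge0.$$
Therefore $\langle\nabla E,V\rangle\le0$, and Lemma 3 gives $E(K)=0$.

### B.3 Convergence of the Flow

The flow also has fixed points on the boundary that are not stationary on $\mathbb B$. We exclude them by showing that a nondegenerate initialization retains an unstable direction, as in Chizat & Bach (2018). Rescale time so that $L-1=1$.

Let $K$ be the limit given by Lemma 1, and suppose $E(K)>0$. From $D=K\Lambda$ and $\Lambda=K^\top D=\Lambda^\top$ we get $\Lambda=\Lambda K^\top K$. Lemma 3 then gives
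$$0<\langle D,V\rangle=\operatorname{tr}\big(\Lambda K^\top(I-KK_\star^\top)R\Delta\big)=\operatorname{tr}(\Lambda\,\Delta^\top R\Delta).$$
So $\lambda_{\max}(\Lambda)>0$. Choose $\alpha\in(0,\lambda_{\max}(\Lambda))$ that is not an eigenvalue of $\Lambda$.

Consider the linear equation $\dot y=K_\tau^\top\nabla E(K_\tau)y$, whose coefficient tends to $\Lambda$. For all $\tau$ beyond some $\tau_0$, the function $h=y^\top(\Lambda-\alpha I)y$ satisfies
$$\dot h=2\alpha h+2|(\Lambda-\alpha I)y|^2+o(1)|y|^2\ge2\alpha h.$$
The solution that equals a top eigenvector of $\Lambda$ at time $\tau_0$ is therefore unbounded. Hence the fundamental matrix $Y_\tau$ is unbounded. This contradicts $Y_\tau(I-K_0^\top K_0)Y_\tau^\top\preceq I$, since $I-K_0^\top K_0\succ0$. Part 2 follows.

For part 3, $\Xi\succ0$ and compactness give $E\ge c|\Delta|^2$ on $\mathbb B$ for some $c>0$. So $K_\tau\to K_\star$. Since $|V|\le2\|R\||\Delta|$, Lemma 3 gives $|D|^2\ge c'E$ for some $c'>0$. By Equation 2,
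$$\dot E\le-(1-\|K\|^2)|D|^2\le-c'(1-\|K\|^2)E.$$
The factor $1-\|K_\tau\|^2$ tends to $1-\|K_\star\|^2>0$, so the decay is exponential. ∎

## C PROOFS FOR ONE CONTROL INPUT

In this section gains are row vectors and $R$ is a scalar. For $K_\circ\in\mathbb B$ and $|K|<1$, define
$$\rho:=\sqrt{1-|K|^2},\qquad p:=1-\langle K,K_\circ\rangle,\qquad\Phi:=p/\rho>0.$$
When $|K_\circ|<1$, $\Phi$ is proportional to the hyperbolic cosine of the distance from $K$ to $K_\circ$ in the Klein model of hyperbolic space.

Equation 2 gives
$$\dot\rho=(L-1)\rho\langle D,K\rangle,\qquad\dot p=(L-1)\big(\langle D,K_\circ\rangle-\langle D,K\rangle\langle K,K_\circ\rangle\big).$$
Therefore
$$\dot\Phi=-\frac{L-1}{\rho}\,\langle D,K-K_\circ\rangle.\tag{8}$$

### C.1 Proof of Theorem 2

Take $K_\circ=K_\star$, and put $n=1-|K_\star|^2\ge0$ and $\Delta=K-K_\star$. Since $p=\rho^2+\langle K,\Delta\rangle$ and $n=\rho^2+2\langle K,\Delta\rangle-|\Delta|^2$, we have
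$$\Psi:=\Phi^2-n=|\Delta|^2+\langle K,\Delta\rangle^2/\rho^2\ \ge\ |\Delta|^2.$$
We show that $\Psi$ is a Lyapunov function on a region that contains the center of the ball.

Fix a frequency, and write $a=1-KT$, $b=1-K_\star T$ and $q=1-|T|^2$. Then $m=b/a$. Multiply Equation 3 by $T^*$ on the left and $T$ on the right, and use $AT=i\omega T-H$. This gives the return-difference identity of Kalman (1964),
$$R(|b|^2-1)=T^*QT.$$
Hence $|b|\ge1$. Since $|a|\le|b|+\gamma|\Delta|$, it follows that
$$|m|\ge\big(1+\gamma\sqrt\Psi\big)^{-1}.\tag{9}$$

Next consider the Hermitian matrix
$$\begin{pmatrix}\rho^2&p&a\\p&n&b\\\bar a&\bar b&q\end{pmatrix}.$$
It is the all-ones matrix minus the Gram matrix of $K^\top$, $K_\star^\top$ and $T$, so it has at most one positive eigenvalue. It has exactly one, because $\rho^2>0$. Its determinant is therefore nonnegative. Expanding the determinant and using $p^2-\rho^2n=\rho^2\Psi$ gives
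$$2p\operatorname{Re}(a\bar b)\ge\rho^2\big(|b|^2+q\Psi\big)+n|a|^2.$$
Put $\theta(\Psi):=1-\max\{\gamma^2-1,0\}\Psi$. Because $q\ge1-\gamma^2$ and $|b|\ge1$, the right side is at least $\rho^2|b|^2\theta(\Psi)$. Dividing by $\rho^2|a|^2$ yields
$$\frac{2p}{\rho^2}\operatorname{Re}m\ge\theta(\Psi)\,|m|^2.\tag{10}$$

Wherever $\theta(\Psi)>0$, Equations 7–10 and $e_{K_\star}=0$ give
$$\dot\Psi=-2(L-1)\frac p{\rho^2}\langle D,\Delta\rangle\le-\frac{2(L-1)\,\theta(\Psi)}{(1+\gamma\sqrt\Psi)^2}\,E(K).$$
Thus $\theta(\Psi_0)>0$ implies $\Psi_\tau\le\Psi_0$ for all $\tau$. Integrating, and using that $E$ is nonincreasing, we obtain
$$E(K_\tau)\le\frac{\Psi_0(1+\gamma\sqrt{\Psi_0})^2}{2\,\theta(\Psi_0)\,(L-1)\,\tau}.$$

By Lemma 1, $K_0\to0$ in probability as $d\to\infty$, so $\Psi_0\to|K_\star|^2\le1$. The theorem follows from $\theta(1)=\min\{1,2-\gamma^2\}>0$ and $(1+\sqrt2)^2/2<3$. ∎

### C.2 Proof of Theorem 3

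Let $K_\circ$ minimize $E$ on $\mathbb B$, and write $\chi=\chi(\gamma)$. For $K\in\mathbb B$, the definition of $m$ gives $m-1=(mK-K_\circ)T$. Hence
$$|m-1|^2\le\gamma^2\big(|m|^2+1-2\langle K,K_\circ\rangle\operatorname{Re}m\big),$$
which rearranges to
$$(1-\gamma^2)(1+|m|^2)\le2\big(1-\gamma^2\langle K,K_\circ\rangle\big)\operatorname{Re}m.$$
So $\operatorname{Re}m>0$ and $2\operatorname{Re}m\ge(1+|m|^2)/\chi$. At every frequency, therefore,
$$2\operatorname{Re}\langle e_K,m(e_K-e_{K_\circ})\rangle\ge\frac{1+|m|^2}{\chi}|e_K|^2-2|m||e_K||e_{K_\circ}|\ge\frac{|e_K|^2}{\chi}-\chi|e_{K_\circ}|^2.$$
Equation 7 now gives
$$\langle\nabla E(K),K-K_\circ\rangle\ge\frac{E(K)-\chi^2E_{\mathbb B}}{\chi}.\tag{11}$$
At a stationary gain the left side is nonpositive, which proves the first claim.

For the second, suppose $g:=E(K_\tau)-\chi^2E_{\mathbb B}>0$. Since $E$ is nonincreasing and $\rho\le1$, Equations 8 and 11 give $\dot\Phi\le-(L-1)g/\chi$ on $[0,\tau]$. Thus $g\le\chi\Phi_0/((L-1)\tau)$. Finally, $\Phi_0\le(1+|K_0|)/\sqrt{1-|K_0|^2}$. ∎

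## D PROOF OF THEOREM 4

We specify $A$ directly. For any discount rate, the corresponding drift is $G=A+\frac\beta2I$.

### D.1 Rescaling the State

Consider a problem with $N=0$ and a matrix $C$ of full row rank. Suppose $A+HXC$ is Hurwitz for all $\|X\|\le1$. Complete $C$ to an invertible matrix using rows $C'$, and take $(Cs,\delta C's)$ as the new state. A gain $(X,X')$ in the new coordinates acts as $XC+\delta X'C'$ in the old ones. By compactness, as $\delta\to0$:

- Assumption 1 eventually holds in the new coordinates.
- The plant gain tends to $\sup_\omega\|CT(\omega)\|$.
- The excess cost of $(X,X')$ tends to the old excess cost of $XC$, uniformly on $\mathbb B$.

The change of coordinates preserves $Q\succ0$. Once $\delta$ is fixed, adding a small $N\succ0$ changes $E$ by a uniformly small amount and leaves $K_\star$ unchanged.

### D.2 Problems with One Dominant Frequency

**Lemma 4.** *Let $k,\bar\gamma,\varepsilon>0$. Let $z_0\in\mathbb C\setminus\mathbb R$ satisfy $|z_0|<k\bar\gamma$ and $|1+z_0|>1$. There is a single-input problem that satisfies Assumption 1, has $Q,N\succ0$, $R=1$, $\gamma<\bar\gamma$ and $K_\star=(k,0,\dots,0)$, and obeys*
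$$\sup_{K\in\mathbb B}|E(K)-j(K_{11})|<\varepsilon,\qquad j(\kappa):=\frac{(\kappa-k)^2}{|1+\kappa z_0/k|^2}.$$

*Proof.* **Step 1: a loop transfer function.** Consider the domain
$$\mathcal D:=\{re^{i\phi}:0<r<k\bar\gamma,\ |\phi|<\pi,\ r+2\cos\phi>0\}\setminus[k,\infty).$$
It contains $z_0$, is symmetric under conjugation, and lies in $\{|1+z|>1\}$. In polar coordinates it is a region between two graphs, with at most one slit running to its boundary. So it is simply connected.

Take a Riemann map $f$ from the unit disc onto $\mathcal D$ with $f(0)$ real and $f'(0)>0$. By symmetry, its Taylor coefficients are real. Write $z_0=f(r_0u_0)$ with $0<r_0<1$ and $|u_0|=1$. Since $u_0$ is not real, $u_0=(i\omega_0-1)/(i\omega_0+1)$ for some real $\omega_0\ne0$.

Let $f_1$ be a Taylor polynomial of $u\mapsto f(r_0u)$ of high degree, and set
$$\ell_1(\lambda):=f_1\Big(\frac{\lambda-1}{\lambda+1}\Big),\qquad\ell(\lambda):=\frac{\ell_1(\lambda)}{1+h\lambda},\qquad h>0.$$
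Then $\ell_1$ maps the closed right half-plane, including infinity, into a compact subset of $\mathcal D$. In particular, $c_0:=\ell_1(\infty)$ lies in $(0,\min\{k,k\bar\gamma\})$. Taking the degree large and then $h$ small makes $\ell(i\omega_0)$ arbitrarily close to $z_0$.

On the closed right half-plane we have $\ell=\ell_1+O(\sqrt h)$ for $|\lambda|\le h^{-1/2}$, and $\ell=c_0/(1+h\lambda)+O(\sqrt h)$ otherwise. The values $c_0/(1+h\lambda)$ lie in the closed disc with diameter $[0,c_0]$. So for small $h$, the values of $\ell$ on this half-plane stay a positive distance from
$$\{|z|\ge k\bar\gamma\}\ \cup\ \{-2\}\ \cup\ \{x\in\mathbb R:|x|\ge k\}.\tag{12}$$
Moreover, $\omega\operatorname{Im}\ell_1(i\omega)$ is bounded. For small $h$ there is therefore $c_1>0$ such that, on the imaginary axis,
$$|1+\ell|^2-1=\frac{|1+\ell_1|^2-1+2h\omega\operatorname{Im}\ell_1}{1+h^2\omega^2}\ge\frac{c_1}{1+h^2\omega^2}.\tag{13}$$

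**Step 2: a realization.** We use the Kalman–Yakubovich–Popov lemma in the following form (Khalil, 2002, Lemmas 6.1 and 6.3, in coordinates where the storage matrix is $I$). Let $\zeta$ be real rational and strictly proper, with all poles in the open left half-plane and $\inf_\omega(1+\omega^2)\operatorname{Re}\zeta(i\omega)>0$. Then $\zeta(\lambda)=b^\top(\lambda I-F)^{-1}b$ for some real $b$ and $F$ with $F+F^\top\prec0$.

Apply this to $\zeta=2\ell/(2+\ell)$. Its real part is $2(|1+\ell|^2-1)/|2+\ell|^2$, so (12) and (13) give the hypotheses. With $A_0=F+\frac12bb^\top$, we obtain
$$b^\top(\lambda I-A_0)^{-1}b=\frac{\zeta}{1-\zeta/2}=\ell.$$
The matrix $A_0$ is Hurwitz, since $\det(\lambda I-A_0)=\det(\lambda I-F)\cdot2/(2+\ell)$.

Append an oscillator with damping $\mu>0$. With $v=(1,0)^\top$, set
$$A=\begin{pmatrix}A_0&0\\0&A_1\end{pmatrix},\quad A_1=\begin{pmatrix}-\mu&\omega_0\\-\omega_0&-\mu\end{pmatrix},\quad H=\begin{pmatrix}b\\0\end{pmatrix},\quad C=\big(-b^\top/k,\ v^\top\big).$$
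Then $CT(\omega)=-\ell(i\omega)/k$, and
$$\det(\lambda I-A-\kappa HC)=\det(\lambda I-A)\,\big(1+\kappa\ell(\lambda)/k\big).$$
By (12), $\sup_\omega|CT|<\bar\gamma$, and $A+\kappa HC$ is Hurwitz for all $|\kappa|\le1$.

**Step 3: a cost for which $kC$ is optimal.** For $\sigma>0$, define
$$P=\begin{pmatrix}I&-kbv^\top/|b|^2\\-kvb^\top/|b|^2&\sigma I\end{pmatrix},\qquad Q=k^2C^\top C-A^\top P-PA.$$
Then $H^\top P=-kC$, so Equation 3 holds with $R=1$ and $K_\star=kC$. This solution is stabilizing, because $A+kHC$ is block triangular with Hurwitz diagonal blocks $F-\frac12bb^\top$ and $A_1$.

The diagonal blocks of $Q$ are $-(F+F^\top)\succ0$ and $k^2vv^\top+2\mu\sigma I$. Its off-diagonal blocks do not depend on $\sigma$. Hence for each $\mu$, we have $Q\succ0$ once $\sigma$ is large.

**Step 4: concentrating the signal.** Take $N=0$ and $s_0=(0,2\sqrt\mu\,v)$. The first oscillator coordinate is $2\sqrt\mu\,e^{-\mu t}\cos\omega_0t$. Let $\hat w$ be its Fourier transform. Equation 5 gives
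$$E(\kappa C)=(\kappa-k)^2\int\frac{|\hat w(\omega)|^2}{|1+\kappa\ell(i\omega)/k|^2}.$$
As $\mu\to0$, the measure $|\hat w|^2\,\mathrm d\omega/2\pi$ converges weakly to two point masses of weight $1/2$ at $\pm\omega_0$. By (12), the denominator is bounded away from zero, uniformly in $|\kappa|\le1$. So $E(\kappa C)$ can be made uniformly close to $j(\kappa)$.

Section D.1 completes the proof. In the new coordinates, $K_\star=(k,0,\dots,0)$. ∎

### D.3 Parts (a), (b) and (c)

For $\kappa<k$, put $\nu=k/(k-\kappa)$, which increases with $\kappa$. Then
$$k^2/j(\kappa)=|\nu(1+z_0)-z_0|^2.$$
This quadratic in $\nu$ is minimized at $\nu_0:=\operatorname{Re}\frac{z_0}{1+z_0}$. Hence $j$ is strictly increasing as long as $k/(k-\kappa)<\nu_0$.

In each case we choose $k$, an admissible $z_0$, and a point $\kappa_0$ with $k/(k-\kappa_0)<\nu_0$.

- **(a)** Take $k\in(1/\bar\gamma,1)$ and $\kappa_0=-1$. The point $e^{2\pi i/3}$ lies on the circle $|1+z|=1$ and gives $\nu_0=1/2>k/(k+1)$. Take $z_0$ near this point and just outside the circle.
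- **(b)** Take $k\in(\sqrt2/\bar\gamma,1)$, $\kappa_0=0$, and $z_0=-1-t+i$ for small $t>0$. Then $\nu_0=1+t/(1+t^2)>1$.
- **(c)** Take $0<g<\bar\gamma$, $k>g^{-2}$, $\kappa_0=-1$ and $z_0=ikg$. Then $\nu_0=k^2g^2/(1+k^2g^2)>k/(k+1)$.

Choose $\kappa_1\in(\kappa_0,\min\{k,1\})$ so that $j$ is strictly increasing on $[-1,\kappa_1]$. Apply Lemma 4 with
$$2\varepsilon<\min\{j(-1),\ j(\kappa_1)-j(\kappa_0)\}.$$
The relatively open set
$$\mathcal U:=\{K\in\mathbb B:\ K_{11}<\kappa_1,\ E(K)<j(\kappa_1)-\varepsilon\}$$
contains $(\kappa_0,0,\dots,0)$. On the slice $K_{11}=\kappa_1$ we have $E>j(\kappa_1)-\varepsilon$. So no continuous path with nonincreasing cost can leave $\mathcal U$. Likewise, a minimizer of $E$ on $\mathbb B\cap\{K_{11}\le\kappa_1\}$ lies in $\mathcal U$ and is a local minimum on $\mathbb B$. Throughout $\mathcal U$,
$$E>j(-1)-\varepsilon>0.$$

By Lemma 1, $K_0\in\mathcal U$ with positive probability. In case (b), $0\in\mathcal U$, so this probability tends to one. This proves (a) and (b) for $d_a=1$.

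For larger $d_a$, append zero columns to $H$ and take $R=I$. The plant gain is unchanged, and $K_\star$ acquires zero rows. The excess cost acquires a nonnegative term that vanishes when the new rows of $K$ vanish. The same argument therefore applies.

In case (c), $E_{\mathbb B}<j(1)+\varepsilon$ and
$$\frac{j(-1)}{j(1)}=\Big(\frac{k+1}{k-1}\Big)^2.$$
This ratio tends to $\chi(\bar\gamma)^2$ as $k\downarrow g^{-2}$ and $g\uparrow\bar\gamma$. Taking $\varepsilon$ small proves (c).

### D.4 Part (d)

Fix $0<g<\min\{1,\bar\gamma\}$. Define $A$ and $H$ by the following system with state $\xi\in\mathbb R^5$ and action $a\in\mathbb R^2$:
$$\dot\xi_1=-\xi_1,\qquad\dot\xi_2=-\xi_2+ga_1,\qquad\dot\xi_3=-\xi_3+\xi_1,$$
$$\dot\xi_4=-\xi_4+a_1-\tfrac12\xi_1,\qquad\dot\xi_5=-\xi_5+a_2-\tfrac g4\xi_3.$$
Start at $(1,0,0,0,0)$ with $N=0$, so that $\xi_1=e^{-t}$ and $\xi_3=te^{-t}$.

Let $C\xi=(\xi_1,\xi_2)^\top$. Then $\sup_\omega\|CT\|=g$. Every feedback $a=XC\xi$ with $\|X\|\le1$ is stabilizing, since its closed-loop matrix is triangular with diagonal entries $-1$ and $-1+gX_{12}$. For small $\varepsilon>0$, use the cost
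$$\mathcal C(X)=\int_0^\infty\Big(\xi_5^2+\varepsilon\xi_4^2+\varepsilon^2\big(|\xi|^2+|a|^2\big)\Big)\mathrm dt.$$

At $X=\pm I/2$ we have $\xi_2=\pm g\xi_3/2$, and hence $\xi_5\equiv0$. At $X=I/2$ we also have $\xi_4\equiv0$. Thus
$$\mathcal C(-I/2)=O(\varepsilon),\qquad\mathcal C(I/2)=O(\varepsilon^2).$$

The functions $\xi_1$ and $\xi_3$ are linearly independent. So $X_{22}=0$ implies $\xi_5\not\equiv0$. If $\xi_4\equiv\xi_5\equiv0$, then $\xi_2=g\xi_3/2$ and $X_{21}\xi_1+X_{22}\xi_2=g\xi_3/4$, which forces $X_{22}=1/2$. By compactness there is $c_2>0$, independent of $\varepsilon$, such that for $\|X\|\le1$,
$$\mathcal C(X)\ge c_2\ \text{ if }X_{22}=0,\qquad\mathcal C(X)\ge c_2\varepsilon\ \text{ if }X_{22}\le0.$$
The unconstrained optimal cost lies in $[0,\mathcal C(I/2)]$. For small $\varepsilon$, all four bounds therefore hold for the excess cost as well, with a smaller $c_2$.

Now apply Section D.1 with uniform error below $\varepsilon^2$. As in Section D.3, the slice $K_{22}=0$ is a barrier. It confines every trajectory that starts near $(-I/2,0)$ to the region $K_{22}<0$, and that region contains a local minimum. There $E$ is at least a constant multiple of $\varepsilon$, while $E_{\mathbb B}=O(\varepsilon^2)$. Taking $\varepsilon$ small and applying Lemma 1 proves (d). ∎
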